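# Polytope interpolation in infinite dimensions: Benign overfitting for every covariance spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non negative kernel regression (NNK) predicts by averaging the labels at the vertices of a data dependent polytope, and it fits every training label exactly. It was proposed as an account of generalization in feature spaces whose dimension is too high for a triangulation. We prove that high dimension is what makes it generalize. For the Gaussian kernel and log-concave features, we bound the effect of label noise at finite sample size, with no dependence on the ambient dimension. It follows that, with all parameters held fixed, NNK is consistent under label noise if and only if the feature distribution is infinite dimensional. The decay of the covariance eigenvalues is unrestricted, and the coordinates need not be independent. We also show that NNK with the cosine kernel attains the minimax rate, without tuning, when low dimensional features are observed in high dimensional noise.

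## I. Introduction

A predictor that reproduces noisy training labels can still have nearly optimal risk. Belkin, Hsu and Mitra [3] gave a geometric example. Linear interpolation on Delaunay simplices in $\mathbb R^d$ has limiting excess risk at most $2/(d+2)$ times the Bayes risk. Their bound is informative only when test points lie inside the convex hull of the sample. For a nondegenerate distribution, this never happens if the dimension exceeds the sample size.

Shekkizhar and Ortega [1] replaced simplices by the polytopes of NNK [2], which are computable in any dimension, and applied the resulting rule to neural network features. Their risk bound leaves the high dimensional question open. Its proof takes the weights to be Dirichlet distributed. The bound also contains the probability that a lifted test point lies outside the hull of the lifted sample, which equals one for the Gaussian kernel and any atomless distribution. The question is thus whether polytope interpolation averages out noise when every query is an extrapolation.

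Known consistent interpolators work by other mechanisms. Some place a singularity in the weight function [3], [4], [5]. Minimum norm methods are usually studied along sequences of distributions whose dimension grows with the sample [7], [8]. For one fixed distribution, the known conditions for linear regression are narrow. With covariance eigenvalues $j^{-\alpha}\log^{-\beta}(j+1)$, minimum norm linear regression overfits benignly only when $\alpha=1$ and $\beta>1$ [6, Theorem 6].

We show that polytope interpolation needs no such condition. For log-concave features, infinite rank of the covariance is necessary and sufficient (Theorem 2). This follows from a finite sample bound in which the ambient dimension does not appear (Theorem 1). Neither result assumes anything about the law of the weights.

The proof starts from the observation that the optimality condition of Gaussian NNK is governed by a convex function of the features. We compare the sample polytope with a zonoid trimmed region [9], in the spirit of deterministic approximations of random polytopes [10]. The slicing theorem of Klartag and Lehec [11] and Dudley's approximation of convex sets [14] show that the relevant cap has large effective dimension. Maurey's sampling argument, used as in [12], [13], then shows that the weights must spread out.

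Finally, we treat the cosine kernel of [1] in a signal plus noise model (Theorem 3). High dimensional noise is known to act as a ridge penalty [15], [16]. We show that for NNK this penalty produces the optimal rate for every latent design.

## II. Preliminaries and Background

### A. Statistical Setup

Let $(X,Y),(X_1,Y_1),\dots,(X_N,Y_N)$ be i.i.d. in $H\times[0,1]$, where $H$ is a real separable Hilbert space with norm $|\cdot|$. Write $\mu$ for the law of $X$ and $\eta(x)=\mathbb E[Y\mid X=x]$. If the features come from a network, that network is fixed independently of the sample.

Consider $\hat\eta(X)=\sum_i w_iY_i$, where the probability vector $w$ depends only on the features. Its excess risk is

$$
\mathcal E_N=\mathbb E(\hat\eta(X)-\eta(X))^2=\mathbb E\Big(\sum_i w_i\eta(X_i)-\eta(X)\Big)^2+\mathbb E\sum_i w_i^2\operatorname{var}(Y_i\mid X_i).\tag{1}
$$

Thus $\mathbb E\sum_i w_i^2$ measures how much label noise reaches the prediction. It equals one for the nearest neighbor rule.

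### B. Log-concave Features

A probability measure $\gamma$ on $H$ is *log-concave* if $\gamma(tA+(1-t)B)\ge\gamma(A)^t\gamma(B)^{1-t}$ for all compact $A,B$ and $0<t<1$. Examples include all Gaussian measures, uniform measures on finite dimensional convex bodies, and their weak limits. The covariance $\Sigma$ of $\gamma$ has finite trace, and we denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$. We assume throughout that $\gamma$ is not a point mass.

### C. Non Negative Kernel regression (NNK)

Let $\phi$ be the feature map of a kernel $\mathcal K$. Given a query $x$ and a set of candidate neighbors, NNK solves

$$
\rho^2=\min_{\theta\ge0}\Big\|\phi(x)-\sum_i\theta_i\phi(X_i)\Big\|^2\tag{2}
$$

over the candidates, and uses $w_i=\theta_i/\sum_j\theta_j$.

Except in Theorem 3, we take $\mathcal K(x,y)=e^{-|x-y|^2/2}$. Other bandwidths follow by rescaling. The candidates are the training points within a fixed distance $R<\infty$ of $x$. If there are none, we use the nearest neighbor. At $x=X_i$ the solution puts all its weight on $X_i$, so the rule interpolates.

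## III. Generalization of Polytope Interpolation

All proofs are in the supplementary material. We first put (2) in a more convenient form. Define

$$
\psi(u)=\bigoplus_{n\ge1}\frac{u^{\otimes n}}{\sqrt{n!}},\qquad\text{so that}\qquad\langle\psi(u),\psi(u')\rangle=e^{\langle u,u'\rangle}-1 .
$$

**Proposition 1.** *Put $u_i=X_i-x$ and $z_v=\sum_i v_i\psi(u_i)$. Let $v$ minimize $\|z_v\|$ over probability vectors on the candidates. Then*

$$
w_i\propto v_ie^{|u_i|^2/2},\qquad \rho^2=\frac{\|z_v\|^2}{1+\|z_v\|^2}.
$$

*In particular, $e^{-R^2/2}v_i\le w_i\le e^{R^2/2}v_i$.*

### A. A dimension free bound

**Theorem 1.** *For every $\kappa\ge2$ there is a constant $C$, depending only on $\kappa$, such that*

$$
\mathbb E\sum_i w_i^2\le C\,\frac{\log^6p}{p}\tag{3}
$$

*under the following assumptions.*

1. *$\kappa^{-1}\gamma\le\mu\le\kappa\gamma$ for a log-concave $\gamma$ with $\operatorname{tr}\Sigma\le\kappa$, and $\kappa^{-1}\le R\le\kappa$.*
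2. *The integer $p\ge2$ satisfies $\lambda_p>0$ and $\log N\ge p\log^2(e\kappa/\lambda_p)$.*
3. *The support of $\gamma$ has diameter at most $R$, so that every training point is a candidate.*

*Without assumption 3, the bound holds for all $N$ beyond a threshold depending on $\gamma$, $p$ and $\kappa$.*

*Remark 1.* Up to logarithms, (3) is the simplicial bound in dimension $p$. Here, however, $p$ counts only the leading directions, and there may be infinitely many others. Under assumptions 1 and 3, polynomially decaying eigenvalues give the rate $O((\log\log N)^8/\log N)$. Since the number of selected neighbors is at least $1/\sum_i w_i^2$, the theorem also bounds the size of the polytope from below.

The approximation term in (1) is controlled by the reconstruction error $\rho$, which can be computed without labels.

**Corollary 1.1.** *Under assumptions 1–3, suppose that $(\eta(x)-\eta(y))^2\le\langle x-y,A(x-y)\rangle$ for a Hilbert–Schmidt operator $A$. Then*

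$$
\mathcal E_N\le C\|A\|_{\rm HS}\,\mathbb E\rho+C\,\frac{\log^6p}{p}.
$$

### B. Consistency and leave one out estimation

**Theorem 2.** *Let $\gamma$ be log-concave, and let $\mu$ have a density with respect to $\gamma$ whose logarithm is bounded on bounded sets. Fix any $R\in(0,\infty)$.*

1. *If $\Sigma$ has infinite rank, then $\mathbb E\sum_iw_i^2\to0$. Moreover, $\mathcal E_N\to0$ for every $\eta$ that is weakly continuous on bounded subsets of the support. If $\gamma$ is Gaussian or compactly supported, norm continuity of $\eta$ suffices.*
2. *If $\Sigma$ has finite rank, then $\liminf_N\mathbb E\sum_iw_i^2>0$. Hence NNK is inconsistent whenever $\operatorname{var}(Y\mid X)$ is bounded away from zero.*

*Remark 2.* Neither the distribution nor the rule changes with $N$. The weakly continuous targets include all continuous functions of finitely many linear features, and their uniform limits. The nearest neighbor limit suggested in [1] does not describe case 1, where the number of selected neighbors tends to infinity in probability.

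The theorem covers many distributions that are far from log-concave.

**Corollary 2.1.** *Let $\xi$ be a centered Gaussian vector whose covariance has infinite rank. Let $(Z,Y)$ be independent of $\xi$, with $Z$ bounded and contained in the span of finitely many eigenvectors with positive eigenvalues. For $X=Z+\xi$ we have $\mathcal E_N\to0$, whatever the joint law of $(Z,Y)$.*

Let $\mathcal R_{loo}=N^{-1}\sum_i(\hat\eta^{-i}(X_i)-Y_i)^2$, where $\hat\eta^{-i}$ omits the $i$th example. Let $\mathcal R^*=\mathbb E(Y-\eta(X))^2$.

**Corollary 2.2.** *Whenever Theorem 2 gives $\mathcal E_N\to0$, we have $\mathbb E|\mathcal R_{loo}-\mathcal R^*|\to0$. For binary labels, the plug-in NNK classifier is also Bayes consistent.*

*Remark 3.* Leave one out NNK error is used in [1] to compare networks. In the present setting it converges to the best risk attainable from a network's features.

### C. Optimal rates with the cosine kernel

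We now use $\mathcal K(x,y)=\frac12\big(1+\frac{\langle x,y\rangle}{|x||y|}\big)$ and take every training point as a candidate. This rule has no parameters.

**Theorem 3.** *For $N\ge2$, cosine NNK satisfies*

$$
\mathcal E_N\le\mathbb E(\hat\eta(X)-g(Z))^2\le C_{\kappa,r}\Big(N^{-4/(4+r)}+\sqrt{\tfrac{\log N}{D}}\Big)
$$

*under the following assumptions.*

1. *$Z=f(U)$, where $U$ has any distribution on the unit ball of $\mathbb R^r$ and $f$ maps that ball into the unit sphere of $\mathbb R^D$.*
2. *$\mathbb E[Y\mid U]=g(Z)$ for some $g:\mathbb R^D\to\mathbb R$. The derivatives of $f$ and $g$ are bounded by $\kappa$ and are $\kappa$-Lipschitz.*
3. *$X=Z+\xi$, where $\xi\sim N(0,\omega I/D)$ is independent of $(U,Y)$ and $\kappa^{-1}\le\omega\le\kappa$.*

*Remark 4.* The rate $N^{-4/(4+r)}$ is minimax for estimating such a function even when $U$ is observed [17]. NNK attains it once $D\ge N^{8/(4+r)}\log N$. For $r>4$ this allows far fewer features than examples.

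## IV. Discussion and Future Work

For log-concave features, Gaussian NNK removes label noise exactly when the features have infinitely many directions of variation. The optimization that selects the polytope also determines how many labels are averaged.

We have not settled the following questions.

- Does norm continuity of $\eta$ suffice in Theorem 2 for every log-concave measure?
- Does Theorem 2 hold for the cosine kernel, or for a slowly growing number of nearest neighbor candidates? The convexity used below is specific to the Gaussian kernel.
- What is the optimal dependence on the spectrum in (3)?
- What remains true when the feature map is trained on the same labels?

## Supplementary Material

Unless stated otherwise, $c,C>0$ depend only on $\kappa$ and may change between lines. We center $\gamma$ and replace $H$ by the closure of the range of $\Sigma$. Every nonzero linear functional then has a density under $\gamma$.

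### A. Proof of Proposition 1

Write $\theta_i\mathcal K(x,X_i)=av_i$, with $a\ge0$ and $v$ a probability vector. Since

$$
\frac{\mathcal K(X_i,X_j)}{\mathcal K(x,X_i)\mathcal K(x,X_j)}=e^{\langle u_i,u_j\rangle},
$$

the objective in (2) equals $1-2a+a^2(1+\|z_v\|^2)$. Minimizing over $a$ gives the result. ∎

### B. Proof of Theorem 1

We use three known facts. Their constants are absolute.

- **(F1)** Log-concavity is preserved by continuous affine maps, products, and reweighting by a log-concave function. A log-concave measure has convex support. In finite dimension it has a log-concave density on its affine hull [18].
- **(F2)** A log-concave density on $\mathbb R^n$ with covariance $S$ is bounded by $C^n(\det S)^{-1/2}$ [11], [19]. Every density with covariance $S$ has essential supremum at least $(2\pi e)^{-n/2}(\det S)^{-1/2}$, because the Gaussian maximizes entropy.
- **(F3)** If $W$ is centered and log-concave with covariance $S$, then for $t\ge1$,
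$$\mathbb P\big(|W|>C\sqrt{\operatorname{tr}S}+Ct\|S\|^{1/2}\big)\le e^{-t}.$$
See [20], [21]. The inequality passes to $H$ through finite dimensional projections. It implies $\mathbb E|W|^4\le C(\operatorname{tr}S)^2$.

For a covariance $S$ with eigenvalues $s_j$, define the effective dimension at scale $\tau$ by

$$
\mathcal N(S,\tau)=\sum_j\min(1,s_j/\tau).
$$

It is monotone in $S$, decreases in $\tau$, and satisfies $\mathcal N(S,a\tau)\ge\mathcal N(S,\tau)/a$ for $a\ge1$.

#### Two auxiliary lemmas

**Lemma 1.** *Suppose $\mathcal N=\mathcal N(S,\tau)\ge2$. There is a random linear map $T:H\to\mathbb R^n$, with $\mathcal N/4\le n\le\mathcal N$, such that surely*

$$
TST^*\succeq\tau I,\qquad \log\det(TST^*/\tau)\ge\sum_j\log_+(s_j/\tau).
$$

*For every $y\ne0$, it satisfies $\mathbb E|Ty|^2\le|y|^2$ and $\mathbb E\exp\big(|Ty|^2/(4|y|^2)\big)\le\sqrt2$.*

*Proof.* Make each eigenvalue $s_j\ge\tau$ a block. Group the others successively into finite blocks with sums in $[\tau,2\tau)$, until the remaining sum is at most $\tau$. The number $n$ of blocks lies between $(\mathcal N-1)/2$ and $\mathcal N$.

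In the eigenbasis, let the coordinate of $Ty$ for a block be $\sum_{j\in\text{block}}\pm y_j$, with independent uniform signs. Then $TST^*$ is diagonal with the block sums as entries, and $\mathbb E|Ty|^2\le|y|^2$. A Rademacher sum $\xi$ of variance one satisfies $\mathbb Ee^{\xi^2/4}\le\sqrt2$, by comparison of even moments with a Gaussian. Jensen's inequality across the blocks gives the last claim. ∎

**Lemma 2.** *Let $\sigma$ be a finite measure, and let $\Psi$ be a measurable map into the unit ball of $\mathbb R^{k+1}$, $k\ge1$. Let $\alpha>0$ and $0<\delta\le1$. For every $x$ outside a set of $\sigma$-measure at most $\alpha C^k\delta^{-k/2}$, there is a probability measure $\nu\le\sigma/\alpha$ with $|\mathbb E_\nu\Psi-\Psi(x)|\le\delta$. Here $C$ is absolute.*

*Proof.* We may assume that $\sigma$ has mass at least $\alpha$. The means $\mathbb E_\nu\Psi$ then form a nonempty compact convex set $\mathcal Z$. An open halfspace disjoint from $\mathcal Z$ has preimage of measure less than $\alpha$, since otherwise the conditional mean on it would belong to $\mathcal Z$. It suffices to cover the points of the unit ball at distance more than $\delta$ from $\mathcal Z$ by $C^k\delta^{-k/2}$ such halfspaces.

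We use Dudley's construction [14]. Take an $h$-net of the sphere of radius 2, with $h^2=\delta/2$ and at most $(C/h)^k$ points. For a net point $a$, let $q_a$ be its projection on $\mathcal Z$, and let $n_a$ be the unit vector from $q_a$ to $a$.

Let $y$ be a point of the unit ball at distance $t>\delta$ from $\mathcal Z$. Write $y=q+tn$, where $q$ is its projection. Choose $a$ within $h$ of the point where the ray from $q$ through $y$ meets the sphere. The projection, the residual map, and normalization outside the unit ball are all 1-Lipschitz. Hence $|q_a-q|\le h$ and $|n_a-n|\le h$, and

$$
\langle n_a,y-q_a\rangle=t\langle n_a,n\rangle+\langle n_a-n,q-q_a\rangle+\langle n,q-q_a\rangle\ge t/2-h^2>0.\qquad∎
$$

#### A population version of the polytope

Fix a query $x$ in the support. Write $u=y-x$ for a point $y\in H$, and put $\mathcal B=\{|u|\le R\}$ and $L_0=-\log\gamma(\mathcal B)$. Let $\mathcal P_L$ be the set of probability measures on $\mathcal B$ that are bounded by $e^L\gamma$.

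For $L>L_0$, let $\nu$ minimize $\|\mathbb E_\nu\psi(u)\|$ over $\mathcal P_L$. A minimizer exists by weak compactness of the densities in $L^2(\gamma)$. Set $z=\mathbb E_\nu\psi$ and $V(u)=\langle z,\psi(u)\rangle$. Then

$$
\nabla^2V(u)[h,h]=\int e^{\langle u,u'\rangle}\langle h,u'\rangle^2\,d\nu(u'),\tag{4}
$$

so $V$ is strictly convex. Therefore $G(a)=\gamma(\mathcal B\cap\{V\le a\})$ is log-concave.

The function $G$ can jump only at the left endpoint of $\{G>0\}$. Such a jump would make $V$ constant on the convex support of the corresponding restriction of $\gamma$. By strict convexity that support would be one point, whereas $\gamma$ has no atoms. Thus $G$ is continuous. Log-concavity also makes it strictly increasing wherever $0<G<\gamma(\mathcal B)$.

Define $t$, $\Delta>0$ and the score $s$ by

$$
G(t)=e^{-L},\qquad G(t-\Delta)=e^{-L-1},\qquad s=(V-t)/\Delta .
$$

Concavity and monotonicity of $\log G$ give

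$$
\gamma(\mathcal B\cap\{s\le a\})\le e^{-L+1+a}\qquad(a\in\mathbb R).\tag{5}
$$

By first order optimality, $\nu$ minimizes the mean of $V$ over $\mathcal P_L$. Hence $\nu$ is $\gamma$ conditioned on $\mathcal B\cap\{s\le0\}$.

Let $\pi$ be the probability measure proportional to $e^{-2s_+}\gamma|_{\mathcal B}$. Both $\nu$ and $\pi$ are log-concave. By (5), the normalizing constant of $\pi$ lies between $e^{-L}$ and $2e^{1-L}$. It follows that

$$
\nu\le6\pi,\qquad \pi\le e^L\gamma,\qquad \gamma|_{\mathcal B}\le6e^{-L}e^{2s_+}\pi,\qquad \pi(s>4)\le2e^{-3}<\tfrac16.\tag{6}
$$

The central quantity is

$$
d_L=\mathcal N(\operatorname{Cov}\pi,\Delta).
$$

**Lemma 3.**

*(a) If $\nu'\in\mathcal P_{L'}$, then $\Delta(L-L'-2)\le\|\mathbb E_{\nu'}\psi\|^2$.*

*(b) $\|\operatorname{Cov}\pi\|\le C\sqrt\Delta$.*

*(c) $d_L$ is continuous on $(L_0,\infty)$.*

*Proof.* (a) By (5), $\nu'(s\le a)\le e^{a-(L-L'-1)}$, so $\mathbb E_{\nu'}s\ge L-L'-2$. Also $\mathbb E_\nu s\le0$. With $z'=\mathbb E_{\nu'}\psi$, we get $\Delta(L-L'-2)\le\langle z,z'-z\rangle\le\|z'\|^2/4$.

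(b) Let $\lambda$ be the top eigenvalue of $\operatorname{Cov}\pi$, with unit eigenvector $h_0$. Apply (F2) in one dimension and use $\nu\le6\pi$. For every $h$,

$$
\mathbb E_\nu\langle h,u\rangle^2\ge c\operatorname{var}_\pi\langle h,u\rangle\ge c\lambda\langle h,h_0\rangle^2 .
$$

By (4), $\nabla^2V[h,h]\ge c\lambda\langle h,h_0\rangle^2$ on $\mathcal B$.

Take the lower and upper thirds of $\langle h_0,u\rangle$ under $\pi$, and intersect each with $\mathcal B\cap\{s\le4\}$. By (6), both sets have $\gamma$-measure at least $e^{-L}/6$. By (F2), they are separated by $c\sqrt\lambda$ in direction $h_0$. Their midpoints therefore lie in $\mathcal B\cap\{s\le4-c\lambda^2/\Delta\}$. By log-concavity this set has measure at least $e^{-L}/6$. Now (5) gives $\lambda^2\le C\Delta$.

(c) Let $L<L'$. Mixing an element of $\mathcal P_{L'}$ with $\gamma(\cdot\mid\mathcal B)$, with weight $(e^{L'}-e^L)/(e^{L'}-e^{L_0})$ on the latter, produces an element of $\mathcal P_L$. Hence $\|z_L\|$ is continuous. Optimality of $z_{L'}$ gives $\|z_L-z_{L'}\|^2\le\|z_L\|^2-\|z_{L'}\|^2$, so $z_L$ is continuous.

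It follows that $V$ varies continuously in the uniform norm on $\mathcal B$. By strict monotonicity of $G$, so do $t$ and $\Delta$. Thus $\pi$ is continuous in total variation, and its covariance is continuous in trace norm. ∎

#### Large effective dimension spreads the weights

**Lemma 4.** *Suppose that $Ne^{-L}=d^{10}$, where $d=d_L$ exceeds a sufficiently large constant. Then with probability at least $1-C/d$,*

$$
\sum_iv_i^2\le C\,\frac{\log^2d}{d}.
$$

*Proof.* We intersect a bounded number of events, each of probability at least $1-C/d$.

**Step 1: some convex combination approximates $z$.** Since $\mu\ge\kappa^{-1}e^{-L}\nu$, we may generate each training point from $\nu$ with probability $\kappa^{-1}e^{-L}$. By Chebyshev's inequality, the sample then contains $M=\lceil d^{10}/(2\kappa)\rceil$ independent draws from $\nu$, with the required probability. In this step, sums run over these draws.

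Let $\bar u=\mathbb E_\nu u$, and let $P$ project onto the eigenvectors of $\operatorname{Cov}\nu$ with eigenvalue above $\Delta$. Since $\operatorname{Cov}\nu\preceq6\operatorname{Cov}\pi$, the rank of $P$ is at most $6d$. Lemma 3(b) and (F3) give

$$
\mathbb E_\nu|P(u-\bar u)|^4\le Cd^2\Delta,\qquad \mathbb E_\nu|(I-P)(u-\bar u)|^2\le6d\Delta .
$$

The first two derivatives of $\psi$ are bounded on bounded sets, uniformly in the dimension. Hence the centered remainder

$$
\Gamma(u)=\psi(u)-z-D\psi(\bar u)P(u-\bar u)
$$

satisfies $\mathbb E_\nu\|\Gamma\|^2\le Cd^2\Delta$.

Let $a_i$ be $P(u_i-\bar u)$, normalized to have identity covariance. Put $\bar a=M^{-1}\sum a_i$ and $\hat S=M^{-1}\sum a_ia_i^\top$. By (F3), $\mathbb E|a_i|^4\le Cd^2$. Markov's inequality gives, with probability at least $1-C/d$,

$$
|\bar a|\le Cd^{-4},\qquad \|\hat S-I\|\le\tfrac12,\qquad \max_i|a_i|\le Cd^{13/4},
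$$

$$
\Big\|\frac1M\sum\Gamma(u_i)\Big\|\le\sqrt\Delta,\qquad \frac1M\sum|a_i|\,\|\Gamma(u_i)\|\le d^{5/2}\sqrt\Delta .
$$

The numbers $b_i=\langle\hat S^{-1}\bar a,a_i\rangle$ satisfy $|b_i|\le Cd^{-4}|a_i|\le\frac12$. If $P=0$, take $b_i=0$. The probability vector $v_i'\propto1-b_i$ has $\sum v_i'a_i=0$. Consequently,

$$
\|z_{v'}-z\|=\Big\|\sum v_i'\Gamma(u_i)\Big\|\le3\sqrt\Delta .
$$

All points used by $v'$ have $s\le0$.

**Step 2: consequences of optimality.** Write $s_i=s(u_i)$. Every probability vector $v$ satisfies

$$
\|z_v\|^2=\|z_v-z\|^2+2\Delta\sum_iv_is_i+2t-\|z\|^2 .
$$

Comparing the minimizer $v$ with $v'$ gives $\|z_v-z\|^2/\Delta+2\sum v_is_i\le9$. By (5) and a union bound, all candidates have $s_i\ge-11\log d$ with probability at least $1-C/d$. The first component of $z_v-z$ is $\sum v_iu_i-\bar u$, so

$$
\Big|\sum_iv_iu_i-\bar u\Big|^2\le C\Delta\log d,\qquad \sum_iv_i(s_i)_+\le C\log d.\tag{7}
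$$

By (6),

$$
N\mu|_{\mathcal B}\le6\kappa d^{10}e^{2s_+}\pi.\tag{8}
$$

Suppose that $\chi$ is chosen independently of the sample and $\mathbb E_\pi e^\chi\le C$. Then $\mathbb E\sum_ie^{\chi(u_i)-2(s_i)_+}\le Cd^{10}$. With probability at least $1-C/d$, all candidates therefore satisfy $\chi(u_i)\le2(s_i)_++11\log d$.

Let $W$ be a continuous affine function with mean zero and covariance $S$ under $\pi$. By (F3), we may take $\chi=c(|W|-C\sqrt{\operatorname{tr}S})_+/\|S\|^{1/2}$. With (7) this gives

$$
\sum_iv_i\big(|W(u_i)|-C\sqrt{\operatorname{tr}S}\big)_+\le C\|S\|^{1/2}\log d.\tag{9}
$$

**Step 3: sparse combinations cannot cancel.** Draw $T$ from Lemma 1 for $(\operatorname{Cov}\pi,\Delta)$, independently of the sample. Thus $d/4\le n\le d$. Given $T$, the vector

$$
\zeta(u)=(T\operatorname{Cov}\pi\,T^*)^{-1/2}\,T(u-\mathbb E_\pi u)
$$

is isotropic and log-concave under $\pi$. Write $\zeta_i=\zeta(u_i)$.

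From $\nu\le6\pi$ we get $|\mathbb E_\nu\zeta|\le\sqrt6$. Apply the exponential bound of Lemma 1 to the vector in (7), conditionally on the sample. Apply (9) to $\zeta$, conditionally on $T$. These give

$$
\Big|\sum_iv_i\zeta_i\Big|\le C\log d,\qquad \sum_iv_i\big(|\zeta_i|-C\sqrt d\big)_+\le C\log d.\tag{10}
$$

Put $J=\lceil d/\log d\rceil$. Call a probability vector $\hat v$ on the candidates *admissible* if its entries are multiples of $1/J$ and $\sum_{\hat v_i>0}(s_i)_+\le C_1d$. The constant $C_1$ is chosen in Step 4.

Fix the nonzero entries of $\hat v$. For independent draws from $\pi$, the vector $\sum\hat v_i\zeta_i/|\hat v|$ is isotropic and log-concave. By (F2), it lies in the ball of radius $\delta\sqrt n$ with probability at most $(C\delta)^n$. There are at most $2^J$ ordered lists of nonzero entries. By (8), the expected number of admissible vectors with $|\sum\hat v_i\zeta_i|\le\delta\sqrt n|\hat v|$ is at most

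$$
2^J(6\kappa d^{10})^Je^{2C_1d}(C\delta)^n\le e^{Cd}(C\delta)^n .
$$

For a sufficiently small constant $\delta$, this is at most $1/d$. We may therefore assume that

$$
\Big|\sum_i\hat v_i\zeta_i\Big|\ge c\sqrt d\,|\hat v|\qquad\text{for every admissible }\hat v.\tag{11}
$$

**Step 4: transfer to $v$.** Fix the sample and $T$ on the preceding events. If $|v|<16/J$, the lemma holds. Otherwise draw $J$ independent indices from $v$, and let $\hat v$ be their empirical distribution. Each of the following has probability at least $3/4$.

First, $\hat v$ is admissible. This follows from (7) and Markov's inequality when $C_1$ is large enough.

Second, $|\hat v|\ge|v|/2$. Indeed, $\langle\hat v,v\rangle$ has mean $|v|^2$ and variance at most $|v|^3/J$.

Third, $|\sum\hat v_i\zeta_i|\le C\log d$. To see this, split each $\zeta_i$ into its radial truncation at $C\sqrt d$ and a remainder. By (10),

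$$
\mathbb E\Big|\sum_i\hat v_i\zeta_i\Big|\le\Big|\sum_iv_i\zeta_i\Big|+C\sqrt{d/J}+2\sum_iv_i\big(|\zeta_i|-C\sqrt d\big)_+\le C\log d .
$$

Some outcome has all three properties. For that outcome, (11) yields $\sqrt d\,|v|\le C\log d$. ∎

#### The effective dimension is large at most queries

Put $b=\log(e\kappa/\lambda_p)\ge1$.

**Lemma 5.** *Let $p$ exceed a sufficiently large constant, and let $L\ge pb^2/2$. Suppose either that assumption 3 holds, or that $L$ is sufficiently large in terms of $\gamma,p,\kappa$. Outside a set of queries of $\gamma$-measure $2/p$, we have $L>L_0$ and*

$$
d_L\ge c\,p/\log^4p .
$$

*Proof.* We find a scale $\tau$ such that $\mathcal N(\operatorname{Cov}\pi,\tau)\ge cp$ and $\Delta\le C\tau\log^4p$.

**Step 1: the scale.** Write $\mathcal N(\tau)=\mathcal N(\Sigma,\tau)$, and let $\mathcal I(\tau)=\frac12\sum_j\log_+(\lambda_j/\tau)$ be the Gaussian reverse water-filling rate. For a large absolute constant $C_2$, chosen in Step 3, define

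$$
\Lambda_k(\tau)=\mathcal I(\tau)+C_2\mathcal N(\tau)-\tfrac k8\log(1/\tau).
$$

Let $\tau_0=e^{-4b}$.

If $\Lambda_p(\tau_0)\le L$, set $k=p$. Since $\Lambda_p(\tau)\to\infty$ as $\tau\to0$, there is $\tau\le\tau_0$ with $\Lambda_p(\tau)=L$. In this case $\mathcal N(\tau)\ge p$.

Otherwise set $k=0$. For large $p$ we have $\Lambda_0(\tau_0)>L>\Lambda_0(1/e)$, so $\Lambda_0(\tau)=L$ for some $\tau\in(\tau_0,1/e)$. Then $L\le Cb\,\mathcal N(\tau)$, and so $\mathcal N(\tau)\ge cpb$.

We now omit the argument $\tau$. In both cases $L=\Lambda_k$, $\tau\le1/e$, and

$$
\mathcal N\ge cp,\qquad k+\frac{\mathcal N}{\log(1/\tau)}\ge cp,\qquad \lambda_j\ge\tau^{1/4}\quad(j\le k).\tag{12}
$$

**Step 2: the cap has many directions at scale $\tau$.** Suppose $L>L_0$, and put $m=\max\{1,\mathcal N(\operatorname{Cov}\pi,\tau)\}$. Split $\operatorname{Cov}\pi=S_1+S_2$ at eigenvalue $\tau$. Then $\operatorname{rank}S_1\le m$, $\operatorname{tr}S_1\le\kappa^2$ and $\operatorname{tr}S_2\le m\tau$.

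Apply Lemma 1 to $(\Sigma,\tau)$. By averaging, some realization of $T$ makes the matrices $B_j=TS_jT^*/\tau$ satisfy $\operatorname{tr}B_1\le2\kappa^2/\tau$ and $\operatorname{tr}B_2\le2m$. With $\alpha=m/n$ and $n\le\kappa/\tau$,

$$
\det(B_1+B_2)\le\alpha^n\det(I+B_1/\alpha)\det(I+B_2/\alpha)\le\alpha^n(3\kappa^3/\tau^2)^me^{2n}.
$$

Since $\pi\le e^L\gamma$, applying both parts of (F2) to their images under $T$ gives

$$
L\ge\mathcal I-\tfrac12\log\det(B_1+B_2)-Cn\ge\mathcal I+\tfrac n2\log\tfrac nm-Cn-Cm\log(1/\tau).
$$

Substituting $L=\Lambda_k$ and using $\mathcal N\le4n$, we obtain

$$
\tfrac n2\log\tfrac nm+\tfrac k8\log(1/\tau)\le Cn+Cm\log(1/\tau).
$$

Thus either $m\ge cn$, or $n+\frac k8\log(1/\tau)\le Cm\log(1/\tau)$. By (12), both alternatives give $m\ge cp$. For large $p$, this means $\mathcal N(\operatorname{Cov}\pi,\tau)\ge cp$.

**Step 3: a competing measure.** Use coordinates $y_j$ in the eigenbasis of $\Sigma$, and let $q=\#\{j:\lambda_j\ge\tau\}$. Thus $k\le q\le\mathcal N$. By (F3), for $\ell=C\log p$ the set

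$$
\Omega=\Big\{y:\ |y|\le\ell,\ \ \sum_j\frac{y_j^2}{\max(\lambda_j,\tau)}\le\ell^2\mathcal N\Big\}
$$

has $\gamma$-measure at least $1-1/p$.

For $k<j\le q$, round $y_j/(\ell\sqrt\tau)$ toward zero to an integer $n_j$. Partition $\Omega$ into cells according to these integers. They satisfy $\sum n_j^2\tau/\lambda_j\le\mathcal N$. By (12), the number of cells is at most

$$
e^{\mathcal N}\prod_{k<j\le q}\sum_{a\in\mathbb Z}e^{-a^2\tau/\lambda_j}\le e^{\mathcal N}\prod_{k<j\le q}3\sqrt{\lambda_j/\tau}\le\exp\Big(\mathcal I-\tfrac{3k}8\log\tfrac1\tau+3\mathcal N\Big).
$$

Let $P$ project onto the first $k$ coordinates. Two points in one cell satisfy $|(I-P)(y-x)|^2\le8\ell^2\tau\mathcal N$.

Put $L'=L-\mathcal N-3$. Apply Lemma 2 to the restriction of $\gamma$ to each cell, with

$$
\Psi(y)=\tfrac1{\sqrt2}\big(Py/\ell,\ |Py|^2/\ell^2\big),\qquad\delta=\sqrt\tau,\qquad\alpha=e^{-L'} .
$$

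When $k=0$, instead discard the cells of mass less than $e^{-L'}$ and use the conditional law on each remaining cell. Each cell contributes exceptional mass at most $e^{-L'}C^k\tau^{-k/4}$, with $C$ absolute. Upon summing over cells, the terms involving $\mathcal I$ and $k\log(1/\tau)$ cancel against those in $L'$. For large $C_2$, the total is at most $e^{-\mathcal N}\le1/p$.

Every remaining query $x$ has a probability measure $\nu'\le e^{L'}\gamma$ on its cell with $|\mathbb E_{\nu'}\Psi-\Psi(x)|\le\sqrt\tau$. Using $|Pu|^2=|Py|^2-|Px|^2-2\langle Px,Pu\rangle$, we get

$$
|\mathbb E_{\nu'}Pu|\le C\ell\sqrt\tau,\qquad\mathbb E_{\nu'}|Pu|^2\le C\ell^2\sqrt\tau .
$$

Since $\mathcal N\ge1$ and $\tau\mathcal N\le\kappa$, it follows that

$$
|\mathbb E_{\nu'}u|+\mathbb E_{\nu'}|u|^2\le\beta:=C\ell^2\sqrt{\tau\mathcal N}.
$$

Under assumption 3, $\nu'(\mathcal B)=1$. In the other case, $\tau\to0$ as $L\to\infty$, and so $\tau\mathcal N=\sum_j\min(\lambda_j,\tau)\to0$. Markov's inequality then gives $\nu'(\mathcal B)\ge\frac12$ for large $L$.

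In either case $\nu''=\nu'(\cdot\mid\mathcal B)$ belongs to $\mathcal P_{L'+1}$. In particular, $L>L_0$. On $\mathcal B$, the components of $\psi$ of degree at least two have norm at most $C|u|^2$. Off $\mathcal B$, we have $|u|\le|u|^2/R$. Hence $\|\mathbb E_{\nu''}\psi\|\le C\beta$.

Lemma 3(a) now gives $\Delta\mathcal N\le C\beta^2$, that is, $\Delta\le C\ell^4\tau$. Together with Step 2, this proves the lemma. ∎

#### Completion of the proof

We may assume that $p$ exceeds a large constant, since $\sum_iw_i^2\le1$. Let $d_*=cp/\log^4p$ be the bound in Lemma 5, and set

$$
L_1=\log N-10\log d_*\ge\tfrac12\log N,\qquad L_2=\tfrac1{100}\log N .
$$

Under assumption 3 we have $L_0=0$. Without it, $L_0<L_2$ outside a set of $\gamma$-measure $1/p$ once $N$ is large. By Lemma 5, outside a set of $\mu$-measure $3\kappa/p$ we therefore have

$$
L_0<L_2\qquad\text{and}\qquad d_{L_1}^{10}\ge d_*^{10}=Ne^{-L_1}.
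$$

Fix such a query. At level $L_2$, (F2) and $\pi\le e^{L_2}\gamma$ give $\|\operatorname{Cov}\pi\|\ge c\lambda_1e^{-2L_2}$. Lemma 3(b) then gives

$$
d_{L_2}\le R^2/\Delta\le Ce^{2b+4L_2}.
$$

Since $b\le(\log N)/p$, we get $d_{L_2}^{10}\le CN^{0.4+20/p}<Ne^{-L_2}$.

By Lemma 3(c), some $L\in[L_2,L_1]$ satisfies $d_L^{10}=Ne^{-L}$. At this level $d_L\ge d_*$. Lemma 4 and Proposition 1 yield

$$
\mathbb E\Big[\sum_iw_i^2\,\Big|\,X=x\Big]\le C\,\frac{\log^2d_L}{d_L}\le C\,\frac{\log^6p}{p}.
$$

The exceptional queries contribute at most $3\kappa/p$. ∎

### C. Proof of Corollary 1.1

The degree two component of $z_v$ gives

$$
\Big\|\sum_iv_i\,u_i\otimes u_i\Big\|_{\rm HS}\le\sqrt2\,\|z_v\|\le C\rho.\tag{13}
$$

By Jensen's inequality and Proposition 1, the squared approximation error is at most $C\sum_iv_i\langle u_i,Au_i\rangle\le C\|A\|_{\rm HS}\rho$. Now use (1) and Theorem 1. ∎

### D. Proof of Theorem 2

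**Infinite rank.** The proof of Theorem 1 uses the bounds on $d\mu/d\gamma$ only within distance $R$ of the query. It therefore applies to queries in any fixed ball, with a suitable $\kappa$. Let $N\to\infty$, then $p\to\infty$, and then enlarge the ball. This gives $\mathbb E\sum_iw_i^2\to0$.

For $x$ in the support, the nearest neighbor distance tends to zero almost surely, and hence so does $\|z_v\|$. By (13), $\sum_iw_i\langle h,u_i\rangle^2\to0$ for every $h$. The weight outside any weak neighborhood of $x$ thus tends to zero. For weakly continuous $\eta$, bounded convergence shows that the first term of (1) vanishes. On a compact support, the weak and norm topologies agree.

Suppose now that $\gamma$ is Gaussian. Consider the level chosen in the proof of Theorem 1, and write $d=d_L\ge d_*$. Since $\Delta\le R^2/d$, Lemma 3(b) gives $\|\operatorname{Cov}\pi\|\le Cd^{-1/2}$.

Reweighting a Gaussian measure by a log-concave function does not increase the variance of any linear functional [22]. Hence

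$$
\operatorname{tr}\operatorname{Cov}\pi\le\sum_j\min(\lambda_j,Cd^{-1/2}).
$$

Apply (9) to $W=u-\mathbb E_\pi u$. With probability at least $1-C/d$,

$$
\sum_iv_i|u_i-\mathbb E_\pi u|\le C\Big(\sum_j\min(\lambda_j,Cd^{-1/2})\Big)^{1/2}+Cd^{-1/4}\log d .
$$

The right side tends to zero as $p\to\infty$, uniformly over $d\ge d_*$. Also $|\sum_iv_iu_i|\le\|z_v\|\to0$. Taking limits in the same order as before, $\sum_iw_i|u_i|\to0$ in probability. Norm continuity of $\eta$ therefore suffices.

**Finite rank.** Here $H=\mathbb R^r$. Near an interior point $x$ of the support, $\mu$ has a density bounded above and away from zero. Put $h=N^{-1/r}$, and choose $\varepsilon$ with $\sqrt{2r}\,\varepsilon^2=\frac12$.

Consider the event that exactly $r+1$ training points lie within distance $h$ of $x$, that all of them lie within distance $\varepsilon h$, and that their convex hull contains $x$. Its probability is bounded away from zero as $N\to\infty$.

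On this event, the barycentric weights of these points cancel the linear part of $\psi$. For large $N$, optimality therefore gives $\|z_v\|\le\varepsilon^2h^2$. By (13), $\sum_iv_i|u_i|^2\le\sqrt{2r}\,\|z_v\|\le h^2/2$. The $r+1$ points thus carry at least half the mass of $v$, and

$$
\sum_iw_i^2\ge\frac{e^{-R^2}}{4(r+1)}.
$$

Fatou's lemma and (1) finish the proof. ∎

### E. Proof of Corollary 2.1

Let $\gamma$ be the law of $\xi$, and put $F(x,Z)=\exp\langle\Sigma^{-1}Z,\,x-Z/2\rangle$. Then

$$
\frac{d\mu}{d\gamma}(x)=\mathbb EF(x,Z),\qquad \eta(x)=\frac{\mathbb E[YF(x,Z)]}{\mathbb EF(x,Z)} .
$$

The logarithm of the density is bounded on bounded sets, and $\eta$ is a continuous function of finitely many coordinates. Theorem 2 applies. ∎

### F. Proof of Corollary 2.2

Compare $\mathcal R_{loo}$ with $N^{-1}\sum_i(\eta(X_i)-Y_i)^2$. The squared loss is 2-Lipschitz on $[0,1]$, so

$$
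\mathbb E|\mathcal R_{loo}-\mathcal R^*|\le2\sqrt{\mathcal E_{N-1}}+N^{-1/2}.
$$

The excess classification risk is at most $2\,\mathbb E|\hat\eta(X)-\eta(X)|\le2\sqrt{\mathcal E_N}$. ∎

### G. Proof of Theorem 3

Constants may now also depend on $r$. The first inequality holds because $\eta(X)=\mathbb E[g(Z)\mid X]$. Give the query index $0$, and put $\epsilon=\sqrt{(\log N)/D}$. We may assume that $\epsilon$ is smaller than a suitable constant.

Gaussian tail bounds and a union bound show that, with probability at least $1-1/N$,

$$
\big|\langle X_i,X_j\rangle-\langle Z_i,Z_j\rangle-\omega\mathbf 1_{i=j}\big|\le C\epsilon\qquad(0\le i,j\le N).
$$

With $a=\sum_i\theta_i$, define

$$
Q(\theta)=(1+\omega)(1-a)^2+\Big|Z_0-\sum_i\theta_iZ_i\Big|^2+\omega|\theta|^2 .
$$

On the above event, $2(1+\omega)$ times the objective in (2) differs from $Q(\theta)+\omega$ by at most $C\epsilon(1+a)^2\le C\epsilon(1+Q(\theta))$.

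Let $Q_*$ be the minimum of $Q$ over probability vectors. The NNK solution then satisfies $Q(\theta)\le C(Q_*+\epsilon)$. Its normalization satisfies $Q(w)\le CQ(\theta)$. For $a\ge\frac12$ this follows from the triangle inequality. For $a<\frac12$ it follows from $Q(\theta)\ge\frac14$ and $Q(w)\le4+\omega$.

Since the $Z_i$ are unit vectors,

$$
\sum_iw_i|Z_i-Z_0|^2=2\Big\langle Z_0,\,Z_0-\sum_iw_iZ_i\Big\rangle .
$$

Taylor's formula gives $|\sum_iw_ig(Z_i)-g(Z_0)|\le2\kappa|Z_0-\sum_iw_iZ_i|$. Conditionally on all latent variables and feature noise, the mean squared error is therefore at most $CQ(w)$. It remains to bound $\mathbb EQ_*$.

Fix $0<t\le\frac12$. Apply Lemma 2 to counting measure on $\{0,\dots,N\}$, with

$$
\Psi(i)=\tfrac1{\sqrt2}(U_i,|U_i|^2),\qquad\delta=\sqrt t,\qquad\alpha=1/t .
$$

For all but $Ct^{-1-r/4}$ indices $i$, there is a probability vector $v$ with entries at most $t$ and $|\sum_jv_j\Psi(j)-\Psi(i)|\le\sqrt t$. Deleting index $i$ and renormalizing at most doubles both bounds. Taylor's formula for $f$ then gives

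$$
\Big|Z_i-\sum_{j\ne i}v_jZ_j\Big|^2+\omega|v|^2\le Ct .
$$

By exchangeability, $\mathbb P(Q_*>Ct)\le Ct^{-1-r/4}/N$. Since $Q_*$ is bounded, integrating this tail from $t=N^{-4/(4+r)}$ gives $\mathbb EQ_*\le CN^{-4/(4+r)}$. ∎
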